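\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\Z}{\mathbb Z}
\newcommand{\mP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\res}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{Optimal Voting Profiles for Making Any Candidate a Landslide Knockout Winner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A commission of voters with strict preferences selects one of $2^n$ candidates, $n\geq 3$, by an unseeded knockout tournament. For suitable preferences, the organizer can make any candidate win by choosing the initial order. We ask how large the majorities in such tournaments can be. We construct a commission of $n$ voters for which every candidate wins a tournament in which each match ends $n-1$ votes to $1$, and we show that no commission, of any size, guarantees a share of the votes above $1-1/n$. If only the champion's own matches have to be landslides, the best share is exactly $1-1/\lceil 2^n/n\rceil$. Finally, when voters are drawn independently at random, our first construction maximizes the probability that initial orders fixed in advance, one for each candidate, all unfold as planned. With a Poisson number of voters, this probability tends to one as $n\to\infty$ if and only if the expected number of voters tends to infinity, however slowly.
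\end{abstract}

\section{Introduction}

We study knockout tournaments with $2^n$ \emph{candidates} whose matches are decided by a commission. Each member of the commission has a strict \emph{preference list}, and these lists form the \emph{voting profile}. A match goes to the candidate preferred by more than half of the members. The organizer chooses the initial order of the candidates, called the \emph{bracket}, and this choice can decide the champion. Indeed, in several random models of the match results, every candidate has a winning bracket with high probability~\cite{KSV,MS,VW}. These results record who beats whom, but not by how many votes.

De Baets and De Santis~\cite{DD} brought the commission into the picture. For $n\geq3$, they constructed a profile of $4n-3$ voters for which every candidate has a winning bracket. They also counted the votes: in the version of their profile with $4n-2$ voters, every match ends $2n$ to $2n-2$. Thus all their matches are close, and the winner's share tends to $1/2$. For the same reason, their analysis of a Poisson number of voters asks for an expected number of order $n^3$.

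A champion who emerges from a series of near ties is easy to doubt. It is harder to doubt a tournament in which every match is almost unanimous. This leads to the following questions, which to our knowledge have not been considered.
\begin{itemize}
\item[\bf Q1] What is the largest quota $q$ for which some profile lets every candidate win a bracket in which \emph{every match} is won with at least a share $q$ of the votes?
\item[\bf Q2] What is the largest quota if it applies only to \emph{the champion's own matches}?
\item[\bf Q3] If the voters are drawn at random after the brackets have been fixed, how likely can it be that all these brackets unfold as planned?
\end{itemize}
We answer the three questions exactly, for every $n\geq3$ and without seeding constraints.

The answer to {\bf Q1} is $1-1/n$, and it is attained by $n$ voters with exactly one dissenting vote in each match. With $1024$ candidates, for instance, ten suitable voters allow the organizer to crown anyone through $1023$ matches that all end $9$ to $1$. Consequently, no fixed quota below unanimity rules out complete control by the organizer when the field is large.

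The answer to {\bf Q2} is $1-1/\lceil 2^n/n\rceil$. With $1024$ candidates, there is a commission of $103$ voters for which anyone can be made champion while losing at most one vote in each of her ten matches.

For {\bf Q3}, the profile that answers {\bf Q1} is optimal for every number of sampled voters. In the Poisson setting, its probability of failure tends to zero as soon as the expected number of voters tends to infinity. Here we control only the matches that occur in the chosen brackets, whereas~\cite{DD} controls the entire majority graph.

As in~\cite{DD}, the main construction has two steps. We first find a directed graph that contains a winning bracket for every candidate. It is the circulant graph with jumps $1,2,\ldots,2^{n-1}$ modulo $2^n-1$, with one vertex doubled. The doubled vertex is fixed while the champion varies, and this is the difficulty in the first step. We then find $n$ preference lists such that each arrow of the graph is opposed by exactly one of them.

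Several ingredients are known. The description of a knockout tournament by a binomial tree is standard~\cite{VW}. The same trees describe fastest broadcasting in a network~\cite{LP}, where jumps by powers of two are a familiar device~\cite{ABM}. The fact that a cycle of length $\ell$ cannot be supported by a quota above $1-1/\ell$ is classical~\cite{Greenberg,Usiskin}. The best quota for a \emph{given} graph is studied under the name of predictability~\cite{CH,ST}; in our problem, the graph has to be found as well. Our $n$ lists are closely related to Fraenkel's partition of the integers into Beatty sequences~\cite{Fraenkel}, see Remark~\ref{rem:fraenkel}. The upper bound for {\bf Q2} rests on proved cases of the Caccetta--H\"aggkvist conjecture, whose connection with supermajorities was raised by Thomass\'e and Charbit (see~\cite{Sullivan}).

Section~\ref{sec:notation} fixes the terminology. Section~\ref{sec:brackets} builds the brackets, and Section~\ref{sec:profile} builds the profile and answers {\bf Q1}. Sections~\ref{sec:champion} and~\ref{sec:random} answer {\bf Q2} and {\bf Q3}. Section~\ref{sec:conclusion} lists some open problems.

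\section{Notations and definitions}\label{sec:notation}

The set of candidates is $[2^n]=\{1,\ldots,2^n\}$. A voting profile $R$ is a finite nonempty family of preference lists, and $\#R$ is their number. A voter \emph{opposes} the arrow $(a,b)$ if she ranks $b$ before $a$, and $d_R(a,b)$ denotes the number of voters who do so. Thus $a$ beats $b$ when $d_R(a,b)<\#R/2$.

Exchanging the two halves of a bracket, or of one of its sub-brackets, does not change the matches that are played. We may therefore always write the intended winner of a match on the left.

\begin{definition}[Arrows of a bracket]
Let $\bpi$ be a sequence of length $2^k$. Its first entry is its \emph{head}. If $k=0$, set $E(\bpi)=\emptyset$. Otherwise, write $\bpi=(\bpi',\bpi'')$ with halves of equal length and heads $a$ and $b$, and set
\[
E(\bpi)=E(\bpi')\cup E(\bpi'')\cup\{(a,b)\}.
\]
A \emph{bracket} is a permutation of $[2^n]$. A profile \emph{confirms} a bracket $\bpi$ if $a$ beats $b$ for all $(a,b)\in E(\bpi)$. In that case, $E(\bpi)$ is the set of matches played, and the head is the champion.
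\end{definition}

Number the positions of a bracket from $0$ to $2^n-1$. The arrow that enters position $u\geq1$ comes from the position obtained by erasing the lowest nonzero binary digit of~$u$. Hence $E(\bpi)$ is a tree directed away from the head, the \emph{binomial tree}, and the depth of position $u$ is the number of ones in the binary expansion of $u$. In particular:
\begin{itemize}
\item[(T1)] there are $\binom nk$ vertices of depth $k$, for $0\leq k\leq n$;
\item[(T2)] the leaves are the losers of the first round, which occupy the odd positions, and $\binom{n-1}{k-1}$ of them have depth $k$.
\end{itemize}

\begin{definition}[Plan]
A \emph{plan} is a family $\cP=(\bpi^{(w)}:w\in[2^n])$ of brackets such that $\bpi^{(w)}$ has head $w$. A profile \emph{confirms} $\cP$ if it confirms all these brackets. We write
\[
E(\cP)=\bigcup_{w}E(\bpi^{(w)}),\qquad E^*(\cP)=\bigcup_w\{(w,b):(w,b)\in E(\bpi^{(w)})\}
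\]
for the set of all planned matches and the set of the champions' own matches.
\end{definition}

\begin{definition}[Optimal quotas]
Let
\[
q(n)=\sup_{R,\cP}\ \min_{(a,b)\in E(\cP)}\Bigl(1-\frac{d_R(a,b)}{\#R}\Bigr),
\]
where the supremum is over all plans $\cP$ and all profiles $R$, of any size, that confirm~$\cP$. Define $q^*(n)$ in the same way, with $E^*(\cP)$ in place of $E(\cP)$.
\end{definition}

Every voter opposes at least one arrow of each directed cycle. Therefore, a cycle of length at most $\ell$ contains an arrow $(a,b)$ with
\begin{equation}\label{eq:cycle}
d_R(a,b)\geq \#R/\ell\qquad\text{and, in particular,}\qquad d_R(a,b)\geq 1.
\end{equation}

\section{Construction of the brackets}\label{sec:brackets}

Fix $n\geq3$, and let $M=2^n-1$ and $I=\{0,1,\ldots,n-1\}$. Let $D_n$ be the directed graph on $[2^n]$ in which $(a,b)$ is an arrow if and only if
\[
b-a\equiv 2^j \pmod M\quad\text{for some } j\in I.
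\]
Each residue modulo $M$ is carried by one candidate, except for the residue $1$, which is carried by both $1$ and $2^n$. We look for a plan that uses only arrows of $D_n$.

We first work with residues. Call a sequence $\bpi$ of $2^k$ elements of $\Z_M$ \emph{dyadic} if $b-a\in\{2^j:j\in I\}$ for all $(a,b)\in E(\bpi)$. For $S\subseteq I$, let $\sigma(S)=\sum_{j\in S}2^j\in\Z_M$. Every nonzero residue equals $\sigma(S)$ for exactly one $S$, while $\sigma(\emptyset)=\sigma(I)=0$.

For $x\in\Z_M$ and distinct $j_1,\ldots,j_k\in I$, define $B(x)=(x)$ and
\[
B(x;j_1,\ldots,j_k)=\bigl(B(x;j_1,\ldots,j_{k-1}),\,B(x+2^{j_k};j_1,\ldots,j_{k-1})\bigr).
\]
By induction, this sequence is dyadic, has head $x$, and has one entry $x+\sigma(S)$ for each $S\subseteq\{j_1,\ldots,j_k\}$. Its first-round pairs are
\begin{equation}\label{eq:pairs}
\bigl(x+\sigma(S\setminus\{j_1\}),\ x+\sigma(S)\bigr),\qquad j_1\in S.
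\end{equation}

In particular, $B(0;0,\ldots,n-1)=(0,1,\ldots,M-1,0)$ is dyadic. It contains every residue, and it repeats its own head. Its translates would give a plan if we could double the residue of the champion. The following lemma shows that the repetition can be moved to any other residue.

\begin{lemma}\label{lem:move}
For every $z\in\Z_M$, there is a dyadic sequence of length $2^n$ with head $0$ that contains $z$ twice and every other residue once.
\end{lemma}

\begin{proof}
The case $z=0$ has just been settled. Let $z=\sigma(Z)$ with $p=|Z|$ and $1\leq p\leq n-1$. Put $L=\{0,\ldots,p-1\}$ and $H=I\setminus L$. Since $|L|=|Z|$, we can write
\[
L\setminus Z=\{a_1,\ldots,a_s\},\qquad Z\setminus L=\{b_1,\ldots,b_s\},
\]
where $0\leq s\leq |H|$. Define $Y_0=L$ and $Y_t=(Y_{t-1}\setminus\{a_t\})\cup\{b_t\}$ for $t=1,\ldots,s$. Then $Y_s=Z$, and for each such $t$ we have $a_t\in Y_{t-1}\cap L$ and
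\[
T_t:=Y_{t-1}\cap H=\{b_1,\ldots,b_{t-1}\}.
\]
The sets $T_1,\ldots,T_s,H$ have different sizes, so they are distinct.

Cut $B(0;0,\ldots,n-1)$ into consecutive blocks of length $2^p$. These blocks are the sequences $B(\sigma(T);0,\ldots,p-1)$, one for each $T\subseteq H$. For $t=1,\ldots,s$, replace the block of $T_t$ by $B(\sigma(T_t);j_1,\ldots,j_p)$, where $(j_1,\ldots,j_p)$ is any ordering of $L$ with $j_1=a_t$. Each new block is dyadic and has the same head and the same entries as the old one. Arrows between different blocks join their heads, so the whole sequence is still dyadic.

By~\eqref{eq:pairs}, the block of $H$, which has not been changed, contains the first-round pair
\[
\bigl(\sigma(I\setminus\{0\}),\,\sigma(I)\bigr)=(-1,0),
\]
and the block of $T_t$ contains the first-round pair $(\sigma(Y_{t-1}\setminus\{a_t\}),\,\sigma(Y_{t-1}))$. We now change the second entries of these $s+1$ pairs, which lie in different blocks. In the first pair, we replace $0$ by
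\[
\sigma(Y_0)=-1+2^p.
\]
In the block of $T_t$, we replace $\sigma(Y_{t-1})$ by
\[
\sigma(Y_t)=\sigma(Y_{t-1}\setminus\{a_t\})+2^{b_t}.
\]
Each changed position is a leaf, so it belongs to just one arrow. As $p,b_t\in I$, the sequence remains dyadic, and its head remains $0$.

We have removed one copy of each of $0,\sigma(Y_0),\ldots,\sigma(Y_{s-1})$ and inserted one copy of each of $\sigma(Y_0),\ldots,\sigma(Y_s)$. The net effect is to replace one of the two copies of $0$ by $\sigma(Y_s)=z$.
\end{proof}

\begin{theorem}\label{thm:plan}
For every $n\geq3$, there is a plan $\cP_n$ such that all the elements of $E(\cP_n)$ are arrows of $D_n$.
\end{theorem}

\begin{proof}
Let $w\in[2^n]$. Apply Lemma~\ref{lem:move} with $z=1-w$, and add $w$ to every entry. The resulting sequence is dyadic, its head is the residue of $w$, and it contains the residue $1$ twice and every other residue once. Replace the residues by the candidates that carry them, using $1$ for one copy of the residue $1$ and $2^n$ for the other. If $w\in\{1,2^n\}$, use $w$ at the head. This gives the bracket $\bpi^{(w)}$.
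\end{proof}

\begin{example}\label{ex:bracket}
Let $n=4$ and $w=4$. Then $M=15$, $z=12$ and $Z=\{2,3\}$. With $(a_1,a_2)=(0,1)$ and $(b_1,b_2)=(2,3)$, the values $\sigma(Y_t)$ are $3,6,12$. After the blocks have been reordered, the sequence is
\[
(0,1,2,\mathbf{3},\quad 4,\mathbf{6},5,7,\quad 8,9,10,11,\quad 12,13,14,\mathbf{0}).
\]
The bold entries $0,3,6$ are replaced by $3,6,12$, respectively. Adding $4$ gives
\[
\bpi^{(4)}=(4,5,6,10,\quad 8,1,9,11,\quad 12,13,14,15,\quad 16,2,3,7).
\]
\end{example}

\section{Construction of the voting profile}\label{sec:profile}

For an integer $x$, let $\res{x}$ be the unique integer congruent to $x$ modulo $M$ with $|\res{x}|<M/2$. The profile $Q_n$ has one voter for each $i\in I$:
\begin{center}
\emph{voter $i$ lists the candidates $x$ in increasing order of $\res{2^ix}$.}
\end{center}
Since $M$ is odd, the only tie is between $1$ and $2^n$. We break it in favor of $1$; these two candidates never meet in $\cP_n$. The key property of the scores $\res{2^ix}$ is that all candidates have the same total.

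\begin{lemma}\label{lem:zero}
For every integer $x$, we have $\sum_{i\in I}\res{2^ix}=0$.
\end{lemma}

\begin{proof}
Let $r_i\in\{0,\ldots,M-1\}$ be the remainder of $2^ix$ modulo $M$. If $r_i<M/2$, then $\res{2^ix}=r_i$ and $r_{i+1}=2r_i$. If $r_i>M/2$, then $\res{2^ix}=r_i-M$ and $r_{i+1}=2r_i-M$. In both cases, $\res{2^ix}=r_{i+1}-r_i$. The sum is therefore $r_n-r_0$, which vanishes because $2^n\equiv1\pmod M$.
\end{proof}

\begin{theorem}\label{thm:profile}
For every $n\geq3$, each arrow of $D_n$ is opposed by exactly one voter of~$Q_n$. Hence $Q_n$ confirms $\cP_n$, and every planned match ends $n-1$ votes to $1$.
\end{theorem}

\begin{proof}
Let $b-a\equiv2^j\pmod M$. For $i\in I$, let $k(i)$ be the remainder of $i+j$ modulo~$n$, and let $\Delta_i=\res{2^ib}-\res{2^ia}$. Then $\Delta_i\equiv2^{k(i)}\pmod M$, $|\Delta_i|<M$ and $0<2^{k(i)}<M$. So there are two possibilities. Either $\Delta_i=2^{k(i)}>0$, and voter $i$ prefers $a$, or $\Delta_i=2^{k(i)}-M<0$, and voter $i$ prefers $b$. As $k(i)$ runs through $I$, Lemma~\ref{lem:zero} gives
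\[
0=\sum_{i\in I}\Delta_i=\sum_{k\in I}2^k-M\,d_{Q_n}(a,b)=M\bigl(1-d_{Q_n}(a,b)\bigr).
\]
Thus $d_{Q_n}(a,b)=1<n/2$. The last assertion follows from Theorem~\ref{thm:plan}.
\end{proof}

\begin{example}
With one row for each voter, the profile for $16$ candidates is
\[
Q_4=\begin{bmatrix}
8&9&10&11&12&13&14&15&1&16&2&3&4&5&6&7\\
4&12&5&13&6&14&7&15&8&1&16&9&2&10&3&11\\
2&6&10&14&3&7&11&15&4&8&12&1&16&5&9&13\\
1&16&3&5&7&9&11&13&15&2&4&6&8&10&12&14
\end{bmatrix}.
\]
All fifteen matches of the bracket in Example~\ref{ex:bracket} end $3$ to $1$.
\end{example}

\begin{rem}\label{rem:fraenkel}
The integers $x$ for which voter $i$ opposes the pair of residues $(x,x+1)$ form a Beatty sequence of density $2^i/(2^n-1)$. By Theorem~\ref{thm:profile}, these $n$ sequences partition the integers. This partition is due to Fraenkel~\cite{Fraenkel}. For $n=3$, the dissenting voters follow his periodic pattern $2,1,2,0,2,1,2$. What we need is that the same $n$ lists have this property for all the jumps $2^j$ at once.
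\end{rem}

We now show that no plan can do better.

\begin{lemma}\label{lem:short}
For $n\geq2$ and every plan $\cP$, the set $E(\cP)$ contains a directed cycle of length at most $n$.
\end{lemma}

\begin{proof}
Every candidate wins $n\geq2$ matches in her own bracket. So all out-degrees in $E(\cP)$ are at least $2$, and some candidate $w$ has two distinct in-neighbors. By~(T1), only one vertex of the tree $E(\bpi^{(w)})$ has depth $n$. Hence one of the two in-neighbors, say $x$, has depth at most $n-1$. The path from $w$ to $x$ in this tree, followed by the arrow $(x,w)$, is the required cycle.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\geq3$,
\[
q(n)=1-\frac1n .
\]
This quota is attained by a commission of $n$ voters and by no smaller commission.
\end{theorem}

\begin{proof}
The pair $(Q_n,\cP_n)$ attains $1-1/n$ by Theorem~\ref{thm:profile}. For any pair $(R,\cP)$, Lemma~\ref{lem:short} and~\eqref{eq:cycle} give a planned match in which the winner's share is at most $1-1/n$ and at most $1-1/\#R$.
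\end{proof}

Since each planned match has a single dissenter, the organizer does not need to know who will attend the meeting. The plan $\cP_n$ is confirmed by any part of the commission that has at least three members.

The construction extends to other numbers of candidates. If there are $N$ candidates with $2^n<N<2^{n+1}$, the tournament starts with a preliminary round of $N-2^n$ matches, chosen by the organizer, and continues with a bracket on the $2^n$ remaining candidates.

\begin{corollary}\label{cor:byes}
Let $n\geq3$ and $2^n<N<2^{n+1}$. The optimal quota for $N$ candidates, applied to all matches including the preliminary ones, lies between $1-1/n$ and $1-1/(n+1)$. It equals $1-1/(n+1)$ when $N=2^{n+1}-1$.
\end{corollary}

\begin{proof}
The matches of a tournament form a tree of depth at most $n+1$, with at most one vertex of depth $n+1$, and the champion wins at least $n$ matches. The proof of Lemma~\ref{lem:short} thus gives a cycle of length at most $n+1$, and the upper bound follows from~\eqref{eq:cycle}.

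If $N=2^{n+1}-1$, identify the candidates with $\Z_N$ and use the lists of $Q_{n+1}$ on these residues. For champion $w$, take the dyadic sequence $(w,w+1,\ldots,w+N)$, delete its last entry, and give a bye to the opponent of that entry. Each match has one dissenter among $n+1$ voters.

Otherwise $N\leq2M$. Assign residues modulo $M$ to the candidates so that each residue in a set $K$ of size $N-M$ is used twice and each other residue once. Order the candidates by their residues as in $Q_n$, breaking ties arbitrarily, and fix $z\in K$. By Lemma~\ref{lem:move} and a translation, any given candidate heads a dyadic bracket of $2^n$ candidates in which the residue $z$ occurs twice and every other residue once. One candidate is left out for each $x\in K\setminus\{z\}$. In the preliminary round, match her against a member of the bracket with residue $x-1$. These matches are disjoint. By the proof of Theorem~\ref{thm:profile}, every match has one dissenter among $n$ voters.
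\end{proof}

\section{Landslides for the champion only}\label{sec:champion}

We now impose the quota only on the champion's own matches, and let the others be decided by simple majority. Put $N=2^n$ and $g=\lceil N/n\rceil$.

The Caccetta--H\"aggkvist conjecture states that a directed graph on $N$ vertices, without loops or parallel arrows and with all out-degrees at least $r$, has a directed cycle of length at most $\lceil N/r\rceil$. We use only the following proved cases (see also~\cite{Sullivan}): $r=3$, due to Hamidoune~\cite{Hamidoune}; $r\in\{4,5\}$, due to Ho\`ang and Reed~\cite{HR}; and $N\geq2r^2-3r+1$, due to Shen~\cite{Shen}.

For the construction, we identify the candidates with $\Z_N=\{0,\ldots,N-1\}$ and use the circulant graph with jumps $1,\ldots,n$. Such graphs are the classical examples of large girth in~\cite{BCW}.

\begin{lemma}\label{lem:circle}
For $n\geq3$, there is a profile $Q_n^*$ of $g$ voters such that
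\[
d_{Q_n^*}(x,x+j)\leq\lceil j/n\rceil\qquad\text{for all }x\in\Z_N\text{ and }1\leq j<N.
\]
\end{lemma}

\begin{proof}
Split $\Z_N$ into the intervals $C_i=\{in,\ldots,(i+1)n-1\}$, for $0\leq i\leq g-3$, and $C_{g-2}=\{(g-2)n,\ldots,N-1\}$. Since $(g-1)n<N$, the last interval has more than $n$ elements. For $x\in C_i$, put $\rho(x)=x-in$. For $0\leq i\leq g-2$, voter $i$ has the cyclic list $(in,in+1,\ldots,in-1)$. The last voter lists the candidates by decreasing $\rho$, breaking ties by increasing index of the interval.

Let $1\leq j\leq n$, $x\in C_i$ and $y=x+j$. If $\rho(x)+j<|C_i|$, then $y$ comes after $x$ in $C_i$, and only the last voter can oppose $(x,y)$. Otherwise, $y$ lies in the cyclically next interval, and exactly one of the first $g-1$ voters opposes $(x,y)$, namely the one whose list starts with that interval. In this case
\[
\rho(y)=\rho(x)+j-|C_i|\leq\rho(x),
\]
and the inequality is strict if $i=g-2$. So the last voter prefers $x$ to $y$. This proves the claim for $j\leq n$.

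For larger $j$, go from $x$ to $x+j$ in $\lceil j/n\rceil$ steps of length at most $n$. A voter who opposes $(x,x+j)$ must oppose one of these steps.
\end{proof}

To turn this profile into a plan, we need to lay out the binomial tree so that none of its arrows is too long.

\begin{lemma}\label{lem:bfs}
Let $n\geq5$ and $J=n\lfloor(g-1)/2\rfloor$. The vertices of the binomial tree can be numbered $0,\ldots,N-1$ so that the root is $0$, its children are $1,\ldots,n$, and $1\leq c-p\leq J$ for every arrow $(p,c)$.
\end{lemma}

\begin{proof}
Number the vertices breadth first: by increasing depth and, within one depth, in the order of their parents. Let $(p,c)$ be an arrow, where $p$ has depth $k$. Each of the vertices $p+1,\ldots,c$ is a leaf of depth $k$, a non-leaf of depth $k$, or a vertex of depth $k+1$. Each vertex of the second kind has a child of depth $k+1$ whose number exceeds $c$. Hence the second and third kinds together comprise at most $\binom n{k+1}$ vertices. By~(T2),
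\[
c-p\leq\binom n{k+1}+\binom{n-1}{k-1}.
\]
For $n=5$, the right-hand side is at most $14$, while $J=15$. For $n=6$, it is at most $25$, while $J=30$. Let $n\geq7$. Since $2^{-m}\binom m{\lfloor m/2\rfloor}$ is nonincreasing in $m$, the right-hand side is at most $\frac{35}{128}N+\frac{20}{128}N=\frac{55}{128}N$. On the other hand,
\[
J\geq\frac{n(g-2)}2\geq\frac N2-n\geq\frac{57}{128}N. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:champion}
For every $n\geq3$,
\[
q^*(n)=1-\frac1{\lceil2^n/n\rceil}.
\]
This quota is attained by a commission of $\lceil2^n/n\rceil$ voters and by no smaller commission.
\end{theorem}

\begin{proof}
For any plan $\cP$, every vertex has out-degree $n$ in $E^*(\cP)$. Since $2^n\geq2n^2-3n+1$ for $n\geq6$, the results quoted above apply with $r=n$ for every $n\geq3$. So $E^*(\cP)$ contains a cycle of length at most $g$. By~\eqref{eq:cycle}, some champion has a match in which her share is at most $1-1/g$ and at most $1-1/\#R$.

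For $n\in\{3,4\}$ we have $g=n$, and Theorem~\ref{thm:profile} attains the bound. Let $n\geq5$. For champion $w$, place candidate $w+t$ at the vertex numbered $t$ in Lemma~\ref{lem:bfs}. Every planned match has the form $(x,x+j)$ with $1\leq j\leq J$. By Lemma~\ref{lem:circle}, it is opposed by at most $\lfloor(g-1)/2\rfloor<g/2$ voters of $Q_n^*$, so the plan is confirmed. The champion meets $w+1,\ldots,w+n$, and each of these matches is opposed by at most one voter.
\end{proof}

\section{Random number of voters}\label{sec:random}

Suppose that the plan $\cP$ is fixed first, and that $m$ voters then draw their lists independently from a distribution $\mu$. We say that the plan \emph{succeeds} if the resulting profile confirms it; for $m=0$, it fails. In~\cite{DD}, the number $m$ is a Poisson random variable and $\mu$ is uniform on the lists of a fixed profile.

Let $(W_1,\ldots,W_n)$ be multinomial with $m$ trials and $n$ equally likely outcomes, and define
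\[
s_n(m)=\mP\bigl(W_i<m/2\text{ for all }i\bigr).
\]

\begin{theorem}\label{thm:random}
Let $n\geq3$ and $m\geq0$. For every plan and every distribution $\mu$, the probability of success with $m$ voters is at most $s_n(m)$. Equality holds for the plan $\cP_n$ and the uniform distribution on the lists of $Q_n$. Moreover, $s_n(m)=0$ for $m\leq2$, and $s_n(m)\geq1-6/n$ for $m\geq3$.
\end{theorem}

\begin{proof}
We may assume $m\geq1$. Each arrow of $E(\cP_n)$ is opposed by only one list of $Q_n$. So $\cP_n$ succeeds whenever each of the $n$ lists is drawn fewer than $m/2$ times, which has probability $s_n(m)$.

Now consider any plan and any $\mu$. By Lemma~\ref{lem:short}, the plan contains a cycle with arrows $e_1,\ldots,e_\ell$, where $\ell\leq n$. Assign each voter to the first of these arrows that she opposes. Let $V_i$ be the number of voters assigned to $e_i$, with $V_i=0$ for $\ell<i\leq n$. Then $(V_1,\ldots,V_n)$ is multinomial with some probability vector $p$, and the probability of success is at most
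\[
F(p)=\mP\bigl(V_i<m/2\text{ for all }i\bigr).
\]
It remains to show that $F$ is largest at the uniform vector. This is an instance of a known Schur-concavity property of the multinomial distribution~\cite{Rinott}; we include the argument.

Suppose that $p_1\neq p_2$, and condition on $V_3,\ldots,V_n$, whose law depends on $p_1,p_2$ only through their sum. Then $s=V_1+V_2$ is fixed, and $V_1$ is binomial with parameters $s$ and $\theta=p_1/(p_1+p_2)$. The event defining $F$ is either impossible, or certain, or of the form $a\leq V_1\leq s-a$ for an integer $a$ with $1\leq a\leq s/2$. In the last case, the derivative of its probability with respect to $\theta$ is
\[
s\binom{s-1}{a-1}\bigl(\theta(1-\theta)\bigr)^{a-1}\Bigl((1-\theta)^{s-2a+1}-\theta^{s-2a+1}\Bigr),
\]
which has the sign of $1-2\theta$ on $(0,1)$. Thus replacing two unequal coordinates of $p$ by their average does not decrease $F$, while it strictly decreases $\sum_ip_i^2$. Among the maximizers of $F$, which form a compact set, one that minimizes $\sum_ip_i^2$ must therefore be uniform.

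Finally, $s_n(m)=0$ for $m\leq2$ by definition. Let $m\geq3$ and $h=\lceil m/2\rceil\geq2$. If some $W_i\geq m/2$, then at least $\binom h2$ pairs of trials have the same outcome. The expected number of such pairs is $\binom m2/n$. By Markov's inequality,
\[
1-s_n(m)\leq\frac{\binom{2h}2}{n\binom h2}=\frac{2(2h-1)}{n(h-1)}\leq\frac6n. \qedhere
\]
\end{proof}

The optimal pair does not depend on $m$. It is therefore also optimal when the number of voters is random and independent of their lists. Let $f_n(\lambda)$ be the least probability of failure, over all plans and all distributions $\mu$, when this number is Poisson with mean~$\lambda>0$.

\begin{corollary}\label{cor:poisson}
For $n\geq3$ and $\lambda>0$,
\begin{equation}\label{eq:two}
0\leq f_n(\lambda)-e^{-\lambda}\Bigl(1+\lambda+\frac{\lambda^2}2\Bigr)\leq\frac6n
\end{equation}
and
\begin{equation}\label{eq:exp}
f_n(\lambda)\leq n\exp\Bigl\{-\lambda\Bigl(1-\frac{2\sqrt{n-1}}n\Bigr)\Bigr\}.
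\end{equation}
In particular, as $n\to\infty$, we have $f_n(\lambda_n)\to0$ if and only if $\lambda_n\to\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:random}, $f_n(\lambda)$ is the expectation of $1-s_n(m)$. This gives~\eqref{eq:two} and the last assertion. For~\eqref{eq:exp}, we argue as in~\cite[Section~5]{DD}. When $m$ is Poisson, the $W_i$ are independent Poisson variables with mean $\lambda/n$, and failure means that $\sum_{j\neq i}W_j\leq W_i$ for some $i$. For independent Poisson variables $X$ and $Y$ with means $\alpha>\beta>0$, the Chernoff bound gives $\mP(X\leq Y)\leq\exp\{-(\alpha+\beta-2\sqrt{\alpha\beta})\}$. Take $\alpha=\lambda(n-1)/n$ and $\beta=\lambda/n$, and sum over $i$.
\end{proof}

\begin{example}
For eight candidates, the estimate in~\cite{DD} guarantees a success probability of $99\%$ with an expected number of $394$ voters. By~\eqref{eq:exp}, an expected number of $100$ is enough with $Q_3$. Larger fields need fewer voters: for $1024$ candidates, \eqref{eq:exp} reads $f_{10}(\lambda)\leq10e^{-0.4\lambda}$, so $\lambda=18$ is enough.
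\end{example}

\section{Conclusion}\label{sec:conclusion}

Large majorities are no evidence that a knockout tournament was independent of its bracket. For $2^n$ candidates with $n\geq3$, the organizer can have complete control even though every match is won with a share $1-1/n$ of the votes, and this share is the exact limit. If only the champion's record is inspected, the limit rises to $1-1/\lceil2^n/n\rceil$. All the profiles and brackets involved are explicit.

Some questions remain open. One could impose the quota on all the matches of the last $k$ rounds, which is solved by Theorem~\ref{thm:main} for $k=n$. One could also add the seeding constraints considered in~\cite{DD}; our upper bounds still apply, but we have not shown that they are attained. Finally, Corollary~\ref{cor:byes} leaves a gap of at most $1/(n(n+1))$ when $2^n<N<2^{n+1}-1$, and it would be interesting to know how the optimal quota moves across this range.

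\end{document}
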